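\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\BBCR}{\mathrm{BBCR}}
\newcommand{\BSR}{\mathrm{BSR}}
\DeclareMathOperator{\osc}{osc}

\title{Sharp and Horizon-Free Regret Bounds for Batched Bayesian Optimization with Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Batched Bayesian optimization evaluates a noisy function at $B$ points in each of $T$ rounds. DPP-Thompson Sampling (DPP-TS), due to Nava, Mutn\'y and Krause, discourages redundant batches through a determinantal weight. Their bound on the cumulative regret of the best point of each batch is $\tilde O(\sqrt{T\gamma_{TB}/B})$, where $\gamma_n$ is the maximum information gain. This is the same order as for independent Thompson Sampling (TS). We improve it in three ways. For every kernel, we show that $n$ determinantal samples reduce the expected posterior variance at the maximizer to $\sigma^2(e^{2\gamma_n/n}-1)$, where $\sigma^2$ is the noise variance. The resulting regret bound for finite domains is worst-case optimal including its constant, and at low noise TS misses it by an arbitrarily large polynomial factor. On every finite domain, forcing two points of each batch to differ makes the cumulative regret \emph{bounded in $T$}. For smooth priors on $[0,1]^d$, the algorithm of Nava et al.\ has cumulative regret $\tilde O(B^{-\theta}(1+\sqrt{T/B}))$ with $\theta=\min\{1/2,2/d\}$, and simple regret $\tilde O((TB)^{-1/2-\theta})$ after logarithmically many rounds.
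\end{abstract}

\section{INTRODUCTION}

Bayesian optimization (BO) searches for the maximum of an expensive function by combining a prior with noisy evaluations. When experiments can run in parallel, a whole batch must be chosen before any of its outcomes is known. Points of one batch may then duplicate each other's information.

\citet{nava} address this by multiplying the batch distribution of Thompson Sampling (TS) by the likelihood of a Determinantal Point Process (DPP). Their algorithm, DPP-TS, performs well in experiments. Its regret bound, however, differs from that of TS only by a subtracted term for which no lower estimate is given. It does not tell us whether diversification can change a convergence rate.

Their analysis loses in two places. It uses the determinant only to show that the selected points are at least as uncertain as Thompson samples. It also bounds the regret of the best point in a batch by the regret of the first point. We remove both losses.

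\subsection{Our Contribution}
We strengthen the main theorem of \citet[Theorem 5]{nava} in its own setting and for its own notions of regret.

Theorem~\ref{thm:general} applies to every kernel they consider. It bounds the regret of each round and replaces their variance proxy $C_2\gamma_n/n$ by the smaller quantity $\sigma^2(e^{2\gamma_n/n}-1)$. For finite domains no algorithm can improve its constant, and independent TS cannot satisfy it with any constant.

The other two theorems improve the rate at every fixed noise level. Theorem~\ref{thm:finite} shows that on finite domains a small change to the sampler replaces growth of order $\sqrt T$ by a constant. Without the change, regret diverges for every batch size and every nonsingular prior. Theorem~\ref{thm:smooth} needs no change to the algorithm that they analyze. For smooth priors it removes the information gain, and gains a further power of $B$ in cumulative regret and of $TB$ in simple regret.

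\section{BACKGROUND}

\paragraph{Batch Bayesian Optimization}
Let $f\sim GP(0,k)$ on a domain $\X$, with $k(x,x)\le1$. Let $x^\star$ be a measurable choice of maximizer; on finite domains we break ties by a fixed order. In round $t$ the algorithm chooses $X_t=(x_{t,1},\dots,x_{t,B})$ and observes $f$ at these points with independent $\mathcal N(0,\sigma^2)$ errors, where $\sigma>0$. We write $D_t$ for the history after round $t$. Given $D_{t-1}$, the posterior has mean $\mu_t$, covariance $K_t$ and variance $\sigma_t^2$, the maximizer has law $p_t$, and $X_t$ is independent of $f$. We put $\kappa=1+\sigma^{-2}$ and $\osc_Uf=\max_Uf-\min_Uf$.

\paragraph{Regret Minimization}
With $r(x)=f(x^\star)-f(x)$, the regret of round $t$, the Bayes Batch Cumulative Regret and the Bayes Simple Regret are
\[
R_t=\E\min_{b\le B}r(x_{t,b}),\qquad \BBCR_{T,B}=\sum_{t=1}^TR_t,\qquad \BSR_{T,B}=\E\min_{t\le T,\,b\le B}r(x_{t,b}).
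\]
As in \citet{nava}, these measure the best point evaluated. The algorithm need not know which point that is.

\paragraph{Information Gain}
For a tuple $X\in\X^n$, possibly with repetitions, let $K_X$ be its prior covariance matrix. Define
\begin{equation}\label{eq:v}
\gamma_n=\sup_{X\in\X^n}\tfrac12\log\det(I+\sigma^{-2}K_X),\qquad v_n=\sigma^2\big(e^{2\gamma_n/n}-1\big),\qquad v_0=\sup_xk(x,x).
\end{equation}

\section{RELATED WORK}

\paragraph{Thompson Sampling}
Sequential TS draws each point from $p_t$. Its Bayesian regret is $\tilde O(\sqrt{T\gamma_T})$ \citep{russo14}, and $O(\sqrt{T\gamma_T\log|\X|})$ on finite domains \citep{takeno24}. For smooth priors, localization near the maximizer gives $\tilde O(\sqrt T)$ regret on events of high probability. This was shown in one dimension by \citet{scarlett}, for GP-UCB by \citet{iwazaki}, and for TS by \citet{ti26a}. We use the same idea to remove $\gamma_{TB}$ in Theorem~\ref{thm:smooth}. The main novelty of that theorem is the additional polynomial gain.

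\paragraph{Batched TS}
The best-in-batch regret comes from \citet{contal}. The analysis of independent batched TS by \citet{kandasamy} needs an initial exploration phase, which \citet{nava} remove. \citet{sugiura} obtain the same simple regret rate, $\tilde O(\sqrt{\gamma_{TB}/(TB)})$, for the point recommended by a randomized kriging believer. For a fixed objective in a reproducing kernel Hilbert space (RKHS), \citet{ti26b} make the cost of batching additive. Their noiseless simple regret bounds improve with the number of rounds but not with $B$.

\paragraph{DPPs and Posterior Variance}
The kernel $I+\sigma^{-2}K_t$ was introduced to batched BO by \citet{kathuria}. \citet{it25} bound the posterior variance of greedy uncertainty sampling at low noise, and we borrow their device of comparing with a larger noise level. Products of sampling normalizers also appear in low-rank approximation \citep{dv,epperly}. In particular, \citet{divan} bound the final residual of randomly pivoted Cholesky by a geometric mean of earlier residuals. Our variance bound is related to these arguments, but its base measure $p_t$ changes with the observations.

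\paragraph{Finite Domains}
Prior-dependent Bayesian regret can be polylogarithmic \citep{lai}, and near-ties between two arms govern Bayesian simple regret \citep{komiyama}. Extra observations or probes can give bounded regret in other bandit models \citep{degenne,bhaskara}. Resampling until a different maximizer appears is the mechanism of top-two TS \citep{russo20}. We know of no earlier bound on BBCR that is uniform in $T$.

\section{THE ANCHORED DPP-TS FRAMEWORK}

\subsection{The Sampling Distribution}
\citet{nava} define one sampler and analyze a variant whose first point is a plain Thompson sample. Both belong to the following family.

\begin{definition}[DPP-TS with $m$ Anchors]\label{def:alg}
Let $0\le m\le B$. In round $t$, DPP-TS$(m)$ proceeds as follows.
\begin{enumerate}
\item Draw the \emph{anchors} $x_{t,1},\dots,x_{t,m}$ successively from $p_t$ without replacement. If the support is exhausted, allow repetitions.
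\item Holding the anchors fixed, draw the other $B-m$ points from the law proportional to
\[
\det\big(I+\sigma^{-2}(K_t)_{X_t}\big)\prod_{b>m}p_t(dx_{t,b}).
\]
\end{enumerate}
\end{definition}

Thus $m=0$ is the original DPP-TS, and $m=1$ is the variant DPP-TS-alt of their main theorem. On finite domains we also consider \emph{DPP-TS-distinct}, which is DPP-TS$(0)$ conditioned on having no repeated point. If the support of $p_t$ has fewer than $B$ points, it evaluates all of them. Like \citet{nava}, we assume exact sampling.

\subsection{The Posterior Variance at the Maximizer}
Here is what the determinant contributes.

\begin{proposition}[Variance Bound]\label{prop:var}
For every $t\ge0$, DPP-TS$(m)$ satisfies $\E\,\sigma_{t+1}^2(x^\star)\le v_{t(B-m)}$.
\end{proposition}

The normalizer of each DPP controls the variance left at $x^\star$, and the expected product of the normalizers is controlled by the information gain. Appendix~\ref{app:var} gives the proof. It also shows that
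\begin{equation}\label{eq:chord}
v_n\le C_2\gamma_n/n,\qquad C_2=2/\log(1+\sigma^{-2}).
\end{equation}
The gap can be large. When $2\gamma_n\le n$ we have $v_n\le4\sigma^2\gamma_n/n$, whereas $C_2$ decreases only like $1/\log(1/\sigma)$ as $\sigma\to0$.

\section{BAYESIAN REGRET BOUNDS}

The bound stated by \citet{nava} for DPP-TS$(1)$ is
\begin{equation}\label{eq:old}
\BBCR_{T,B}\le\frac{C_1}{B}+\sqrt{C_2\frac TB\beta_T\gamma_{TB}}-C_3 .
\end{equation}
Here $C_1$ is an absolute constant and $C_3\ge0$. The factor $\beta_T$ is of order $\log(TB|\X|)$ on finite domains and $d\log(TB)$ on continuous ones. A term for the first round must be added to \eqref{eq:old}, as Appendix~\ref{app:old} explains. Our bounds include that round.

\subsection{A Sharp Bound for Every Kernel}
On continuous domains we use their regularity condition, which comes from \citet{srinivas}. We do not need stationarity.

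\begin{assumption}[Gradient Tails]\label{ass:grad}
The domain $\X\subseteq[0,l]^d$ is compact and convex. There are $a_1,a_2>0$ with $\Pb(\sup_x|\partial_if(x)|>u)\le a_1e^{-(u/a_2)^2}$ for all $u>0$ and $i\le d$.
\end{assumption}

\begin{theorem}[Regret Bound for DPP-TS]\label{thm:general}
Suppose that one of the following holds.
\begin{itemize}
\item Case 1: $\X$ is finite and $\Psi(v)=\sqrt{2v\log|\X|}$.
\item Case 2: Assumption~\ref{ass:grad} holds and $\Psi(v)=\sqrt v\,\big(1+\sqrt{8d\log(1+c_0/\sqrt v)}\big)$, where $c_0=\sqrt\pi\,d^2a_1a_2l$ and $\Psi(0)=0$.
\end{itemize}
For $1\le m\le B$ and every $t\ge0$, DPP-TS$(m)$ satisfies $R_{t+1}\le\Psi(v_{t(B-m)})$. Hence
\[
\BBCR_{T,B}\le\sum_{t=0}^{T-1}\Psi(v_{t(B-m)}),\qquad \BSR_{T,B}\le\Psi(v_{(T-1)(B-m)}).
\]
The sampler without anchors, DPP-TS$(0)$, satisfies
\[
\BBCR_{T,B}\le\sum_{t=0}^{T-1}\Psi(v_{tB})+4\Psi(v_0)\frac{\gamma_{TB}}B .
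\]
\end{theorem}

The proof is in Appendix~\ref{app:general}. For $m=1$ and $B\ge2$, inequality \eqref{eq:chord} recovers the order of \eqref{eq:old} after the first round. At low noise the new bound is much smaller. Let $n=(T-1)(B-1)\ge1$ and $\sigma\le1$. Then in Case 2,
\begin{equation}\label{eq:rates}
\BSR_{T,B}=\begin{cases}
\tilde O(\sigma/\sqrt n)+O\big(e^{-cn^{1/(d+1)}}\big)&\text{for squared exponential kernels},\\[2pt]
\tilde O\big((\sigma^2/n)^{\nu/(2\nu+d)}\big)+\tilde O\big(n^{-\nu/d}\big)&\text{for Mat\'ern kernels with }\nu>2.
\end{cases}
\end{equation}
The first terms hide logarithms of $n/\sigma$, and the second terms do not depend on $\sigma$. These rates hold already for $T=2$.

\subsection{Bounded BBCR on Finite Domains}
With one anchor, a batch can consist of $B$ copies of the wrong point. A second anchor rules this out. A mistake then typically requires three nearly tied points, which is rare enough for the total regret to converge.

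\begin{theorem}[Horizon-Free BBCR]\label{thm:finite}
Let $\X$ be finite and $2\le m\le B$. Run DPP-TS$(m)$, or run DPP-TS-distinct and set $m=B$. For every kernel and every $\sigma>0$,
\[
\sup_T\BBCR_{T,B}<\infty .
\]
More precisely, let $j=m$ if the prior covariance matrix is nonsingular, and $j=2$ otherwise. There is $C=C(k,\sigma,B)$ such that for all $T\ge2$,
\[
\sum_{t>T}R_t\le C\,(\log T)^{(j+3)/2}\,T^{-(j-1)/2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:finite}. The constant depends on the covariance matrix. For $B\ge3$, DPP-TS$(2)$ has this guarantee together with the uniform one of Theorem~\ref{thm:general}.

\subsection{Faster Rates for Smooth Priors}
On a continuous domain, the best of $B$ samples is closer to $x^\star$ than a typical sample. We quantify this under the following condition. It holds for squared exponential kernels and Mat\'ern kernels with $\nu>2$; see \citet{dacosta} for path regularity.

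\begin{assumption}[Smooth Paths]\label{ass:smooth}
The domain is $[0,1]^d$, the paths of $f$ are almost surely $C^2$, and $k(x,x)=1$. There is $c>0$ with $1-k(x,z)\ge c\|x-z\|^2$ for all $x,z\in\X$.
\end{assumption}

\begin{theorem}[Regret Bound for Smooth Priors]\label{thm:smooth}
Let Assumption~\ref{ass:smooth} hold, let $B\ge2$, and put $\theta=\min\{1/2,2/d\}$. Then DPP-TS$(1)$ satisfies
\begin{align*}
\BBCR_{T,B}&=\tilde O\Big(B^{-\theta}\big(1+\sqrt{T/B}\big)\Big)&&\text{for all }T\ge1,\\
\BSR_{T,B}&=\tilde O\big(\sqrt{\gamma_{TB}}\,(TB)^{-1/2-\theta}\big)&&\text{for all }T\ge2,\\
\BSR_{T,B}&=\tilde O\big((TB)^{-1/2-\theta}\big)&&\text{if }T\ge\max\{2,\log_2(TB)\}.
\end{align*}
Here $\tilde O$ hides powers of $\log(2TB)$ and constants depending only on $k$, $d$ and $\sigma$.
\end{theorem}

The proof is in Appendix~\ref{app:smooth}. For $d\le4$ the last bound is $\tilde O(1/(TB))$, compared with $\tilde O(\sqrt{\gamma_{TB}/(TB)})$ from \eqref{eq:old}. This gain comes from the minimum in the definition of regret rather than from repulsion. We do not claim that its exponent is optimal.

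\section{LOWER BOUNDS AND COMPARISONS}

We now compare our bounds with what other algorithms can achieve. The proofs are in Appendix~\ref{app:lower}.

\subsection{Optimality of the General Bound}
Case 1 of Theorem~\ref{thm:general} is asymptotically attained at every noise level and every possible positive value of $\gamma_n/n$.

\begin{proposition}\label{prop:sharp}
Fix $\sigma,T,B$ and $s\in(0,1]$, and let the prior be $\mathcal N(0,s^2I_N)$. Then $v_n=s^2$ for all $n\le N$. As $N\to\infty$, every algorithm has $R_t\ge\BSR_{T,B}\ge(1-o(1))\Psi(s^2)$ for all $t\le T$.
\end{proposition}

\subsection{DPP-TS and Independent TS}
Independent TS draws all $B$ points i.i.d.\ from $p_t$. Its regret has a floor that persists as the noise vanishes.

\begin{proposition}\label{prop:sep}
There is an absolute $c>0$ such that for each $n\ge2$ some prior in Case 1 has the following properties.
\begin{itemize}
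\item For all $\sigma>0$ and $TB=n$, independent TS has $\BSR_{T,B}\ge c/(n\log n)$.
\item For $\sigma=n^{-\alpha}$ with any fixed $\alpha>0$, and $TB=n$ with $T,B\ge2$, DPP-TS$(1)$ has $\BSR_{T,B}=\tilde O(n^{-\alpha-1/2})$.
\end{itemize}
\end{proposition}

\subsection{Distinct and Repeated Points}
\begin{proposition}\label{prop:finite}
Let $2\le|\X|<\infty$ and let the prior covariance matrix be nonsingular. There is $c=c(k,\sigma,B)>0$ such that the following hold for all $t$.
\begin{itemize}
\item If $B<|\X|$, every algorithm has $R_t\ge ct^{-(B+1)/2}$.
\item For every $B$, independent TS, DPP-TS$(0)$ and DPP-TS$(1)$ have $R_t\ge c/t$.
\end{itemize}
\end{proposition}

The tail exponent of Theorem~\ref{thm:finite} is therefore optimal for these priors when $m=B$. Two anchors are also necessary for bounded regret, since with fewer the BBCR is $\Omega(\log T)$.

\section{CONCLUSIONS}
Diversification changes the rates of batched Thompson Sampling. The determinant gives an optimal worst-case dependence on noise and information gain, and excluding repetitions gives bounded batch regret on finite domains. Independent TS has neither property. For smooth priors, accounting for the best point of a batch gives a further polynomial improvement. We leave open the optimality of that last rate and the effect of approximate sampling.

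\begin{thebibliography}{99}\small
\bibitem[Bhaskara et al.(2023)]{bhaskara} A.~Bhaskara, S.~Gollapudi, S.~Im, K.~Kollias and K.~Munagala. Online learning and bandits with queried hints. \emph{ITCS}, 2023.
\bibitem[Contal et al.(2013)]{contal} E.~Contal, D.~Buffoni, A.~Robicquet and N.~Vayatis. Parallel Gaussian process optimization with upper confidence bound and pure exploration. \emph{ECML PKDD}, 2013.
\bibitem[Da Costa et al.(2023)]{dacosta} N.~Da Costa, M.~Pf\"ortner, L.~Da Costa and P.~Hennig. Sample path regularity of Gaussian processes from the covariance kernel. arXiv:2312.14886, 2023.
\bibitem[Degenne et al.(2018)]{degenne} R.~Degenne, E.~Garcelon and V.~Perchet. Bandits with side observations: bounded vs.\ logarithmic regret. \emph{UAI}, 2018.
\bibitem[Deshpande and Vempala(2006)]{dv} A.~Deshpande and S.~Vempala. Adaptive sampling and fast low-rank matrix approximation. \emph{RANDOM}, 2006.
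\bibitem[Divan and Gilles(2026)]{divan} R.~Divan and M.~A.~Gilles. Convergence rates of randomly pivoted methods for low-rank approximation. arXiv:2609.06287, 2026.
\bibitem[Epperly(2026)]{epperly} E.~N.~W.~Epperly. A new analysis of the randomly pivoted Cholesky algorithm. arXiv:2608.20633, 2026.
\bibitem[Finner(1992)]{finner} H.~Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Annals of Probability}, 20, 1992.
\bibitem[Iwazaki(2025)]{iwazaki} S.~Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. \emph{NeurIPS}, 2025.
\bibitem[Iwazaki and Takeno(2025)]{it25} S.~Iwazaki and S.~Takeno. Improved regret analysis in Gaussian process bandits: optimality for noiseless reward, RKHS norm, and non-stationary variance. arXiv:2502.06363, 2025.
\bibitem[Kandasamy et al.(2018)]{kandasamy} K.~Kandasamy, A.~Krishnamurthy, J.~Schneider and B.~P\'oczos. Parallelised Bayesian optimisation via Thompson sampling. \emph{AISTATS}, 2018.
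\bibitem[Kathuria et al.(2016)]{kathuria} T.~Kathuria, A.~Deshpande and P.~Kohli. Batched Gaussian process bandit optimization via determinantal point processes. \emph{NeurIPS}, 2016.
\bibitem[Komiyama et al.(2023)]{komiyama} J.~Komiyama, K.~Ariu, M.~Kato and C.~Qin. Rate-optimal Bayesian simple regret in best arm identification. \emph{Mathematics of Operations Research}, 2023.
\bibitem[Lai(1987)]{lai} T.~L.~Lai. Adaptive treatment allocation and the multi-armed bandit problem. \emph{Annals of Statistics}, 15, 1987.
\bibitem[Nava et al.(2022)]{nava} E.~Nava, M.~Mutn\'y and A.~Krause. Diversified sampling for batched Bayesian optimization with determinantal point processes. \emph{AISTATS}, 2022. arXiv:2110.11665.
\bibitem[Russo(2020)]{russo20} D.~Russo. Simple Bayesian algorithms for best-arm identification. \emph{Operations Research}, 68, 2020.
\bibitem[Russo and Van Roy(2014)]{russo14} D.~Russo and B.~Van Roy. Learning to optimize via posterior sampling. \emph{Mathematics of Operations Research}, 39, 2014.
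\bibitem[Russo and Zou(2016)]{russozou} D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}, 2016.
\bibitem[Scarlett(2018)]{scarlett} J.~Scarlett. Tight regret bounds for Bayesian optimization in one dimension. \emph{ICML}, 2018.
\bibitem[Srinivas et al.(2010)]{srinivas} N.~Srinivas, A.~Krause, S.~Kakade and M.~Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. \emph{ICML}, 2010.
\bibitem[Sugiura et al.(2026)]{sugiura} S.~Sugiura, I.~Takeuchi and S.~Takeno. Randomized kriging believer for parallel Bayesian optimization with regret bounds. arXiv:2603.01470, 2026.
\bibitem[Takeno et al.(2024)]{takeno24} S.~Takeno, Y.~Inatsu, M.~Karasuyama and I.~Takeuchi. Posterior sampling-based Bayesian optimization with tighter Bayesian regret bounds. \emph{ICML}, 2024.
\bibitem[Takeno and Iwazaki(2026a)]{ti26a} S.~Takeno and S.~Iwazaki. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276, 2026.
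\bibitem[Takeno and Iwazaki(2026b)]{ti26b} S.~Takeno and S.~Iwazaki. Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492, 2026.
\end{thebibliography}

\appendix

\section{MUTUAL INFORMATION AND POSTERIOR VARIANCE}\label{app:var}

We repeatedly use the chain rule
\begin{equation}\label{eq:chain}
\det(I+\sigma^{-2}K_X)=\prod_{i=1}^n(1+\sigma^{-2}s_i^2),
\end{equation}
where $s_i^2$ is the variance at $x_i$ after noisy evaluations at $x_1,\dots,x_{i-1}$. It holds for posterior kernels too. Each factor lies in $[1,\kappa]$, depends only on locations, and can only decrease if we condition on more evaluations.

In particular, given all other points of a batch, a point that is not an anchor has density at least $1/\kappa$ with respect to $p_t$. Averaging over the later points shows that, for $m\in\{0,1\}$,
\begin{equation}\label{eq:dom}
\Pb(x_{t,b}\in\cdot\mid D_{t-1},x_{t,1},\dots,x_{t,b-1})\ge p_t(\cdot)/\kappa .
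\end{equation}

Write $\gamma_n(\tau)$ for the maximum information gain at noise variance $\tau^2$.

\begin{lemma}\label{lem:v}
Inequality \eqref{eq:chord} holds. If $\tau\ge\sigma$ and $2\gamma_n(\tau)\le n$, then $v_n\le4\tau^2\gamma_n(\tau)/n$.
\end{lemma}
\begin{proof}
By \eqref{eq:chain}, $y=2\gamma_n/n\le\log\kappa$. Convexity gives $e^y-1\le y(\kappa-1)/\log\kappa$, which is \eqref{eq:chord}. Next, $v_n=\sup_X\det(K_X+\sigma^2I)^{1/n}-\sigma^2$ is nondecreasing in $\sigma$ by Minkowski's determinant inequality. Evaluate it at $\tau$ and use $e^y-1\le2y$ on $[0,1]$.
\end{proof}

The next lemma compares the normalizers of consecutive DPP sizes.

\begin{lemma}\label{lem:Z}
Let $K'$ be a bounded covariance kernel, $p$ a probability measure, and $Z(q)=\int\det(I+\sigma^{-2}K'_X)\,p^{\otimes q}(dX)$. Then $Z(q+1)/Z(q)\le Z(q)^{1/q}$ for all $q\ge1$.
\end{lemma}
\begin{proof}
Let $F(X)=\det(I+\sigma^{-2}K'_X)$. For $X\in\X^{q+1}$, let $X_{-i}$ omit the $i$th point. The ratio $F(X)/F(X_{-i})$ is at most the $i$th factor in \eqref{eq:chain}, because it conditions on all other points. Multiplying over $i$ gives Sz\'asz's inequality $F(X)^q\le\prod_iF(X_{-i})$.

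The Loomis--Whitney inequality for product measures \citep{finner} states that, for nonnegative $g_i$,
\[
\int\prod_{i=1}^{q+1}g_i(X_{-i})\,p^{\otimes(q+1)}(dX)\le\prod_{i=1}^{q+1}\|g_i\|_{L^q(p^{\otimes q})}.
\]
Taking $g_i=F^{1/q}$ gives $Z(q+1)\le Z(q)^{(q+1)/q}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
Put $q=B-m$ and $n=tq$. The case $n=0$ is immediate. For $i\le t$, let $\mathcal G_i$ be generated by $D_{i-1}$ and the anchors of round $i$. Let $K'_i$ be the covariance after also conditioning on evaluations at these anchors, and define $Z_i(\cdot)$ from $K'_i$ and $p_i$ as in Lemma~\ref{lem:Z}. By \eqref{eq:chain}, the other $q$ points $Y_i$ have conditional density $\Delta_i/Z_i(q)$ with respect to $p_i^{\otimes q}$, where $\Delta_i=\det(I+\sigma^{-2}(K'_i)_{Y_i})$.

It follows that $\E[Z_i(q)/\Delta_i\mid\mathcal G_i]=1$, so $\E\prod_iZ_i(q)/\Delta_i=1$. Removing all anchors from the conditioning only increases the factors in \eqref{eq:chain}. Hence $\prod_i\Delta_i\le\det(I+\sigma^{-2}K_{(Y_1,\dots,Y_t)})\le e^{2\gamma_n}$, and
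\begin{equation}\label{eq:prod}
\E\prod_{i=1}^tZ_i(q)\le e^{2\gamma_n}.
\end{equation}

Let $U=1+\sigma^{-2}\sigma_{t+1}^2(x^\star)$, $u=\E U$ and $M_i=\E[U\mid\mathcal G_i]$. Given $\mathcal G_i$, the maximizer has law $p_i$ and is independent of $Y_i$. Since $\sigma_{t+1}\le\sigma_{i+1}$, the chain rule and Lemma~\ref{lem:Z} give
\begin{equation}\label{eq:M}
M_i\le\E[1+\sigma^{-2}\sigma_{i+1}^2(x^\star)\mid\mathcal G_i]=\frac{Z_i(q+1)}{Z_i(q)}\le Z_i(q)^{1/q}.
\end{equation}

Define a probability measure by $dQ=(M_t/u)\,d\Pb$. Since $(M_i)$ is a martingale and $x\log x$ is convex, $\E_Q\log M_i=\E[M_i\log M_i]/u\ge\log u$. Jensen's inequality yields
\[
\E\prod_{i=1}^tM_i^q=u\,\E_Q\Big[M_t^{q-1}\prod_{i<t}M_i^q\Big]\ge u\cdot u^{n-1}.
\]
With \eqref{eq:prod} and \eqref{eq:M} this gives $u^n\le e^{2\gamma_n}$, which is the claim.
\end{proof}

\section{REGRET BOUND PROOFS}

\subsection{The Bound for Every Kernel}\label{app:general}

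We first convert variance into regret. The finite case is a standard selection-bias estimate \citep[cf.][]{russozou}.

\begin{lemma}\label{lem:ts}
Suppose that $\E\sigma_t^2(x^\star)\le v$. Given $D_{t-1}$, let $x'\sim p_t$ be independent of $f$. Then $\E r(x')\le\Psi(v)$.
\end{lemma}
\begin{proof}
If $g\sim\mathcal N(0,s^2)$ and an event $E$ has probability $p>0$, then $e^{\lambda\E[g\mid E]}\le e^{\lambda^2s^2/2}/p$ for all $\lambda>0$. Thus $\E[g\one_E]\le sp\sqrt{2\log(1/p)}$.

Let $z$ be a function of $f$ with at most $N$ possible values in $\X$, and let $z'$ be a copy of $z$ that is independent of $f$ given $D_{t-1}$. Apply the estimate conditionally to each event $\{z=x\}$. Cauchy--Schwarz and the entropy bound $\log N$ give
\begin{equation}\label{eq:select}
\E[f(z)-f(z')]=\E[f(z)-\mu_t(z)]\le\sqrt{2\log N\;\E\sigma_t^2(z)}.
\end{equation}
Taking $z=x^\star$ proves Case 1.

In Case 2 we may assume $v>0$, by continuity of $\Psi$. Split $[0,l]^d$ into $J^d$ equal cubes, with $J=\lceil c_0/\sqrt v\rceil$. Let $[x]\in\X$ be a fixed representative of the cube containing $x$. The variable $L=\max_i\sup_x|\partial_if(x)|$ has $\E L\le da_1a_2\sqrt\pi/2$, so
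\[
\E\sup_x|f(x)-f([x])|\le(dl/J)\,\E L\le\sqrt v/2 .
\]
For fixed $x$, the centered Gaussian $f(x)-f([x])$ therefore has standard deviation at most $\sqrt v$. Hence $\sigma_t([x])\le\sigma_t(x)+\sqrt v$ and $\E\sigma_t^2([x^\star])\le4v$. Apply \eqref{eq:select} to $z=[x^\star]$ and add the two rounding errors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
If $m\ge1$, the first anchor has law $p_t$. Proposition~\ref{prop:var} and Lemma~\ref{lem:ts} give the claim.

For $m=0$, put $A=\sigma^{-2}(K_t)_{X_t}$ and expand $\det(I+A)=\sum_{S\subseteq[B]}\det A_S$, where $[B]=\{1,\dots,B\}$. Given $D_{t-1}$ and $X_t$, draw an auxiliary set $S$ with probability $\det A_S/\det(I+A)$, independently of $f$. Given $D_{t-1}$ and $S$, every point indexed outside $S$ has law $p_t$ and is independent of $f$. Consequently
\[
R_t\le\Psi(v_{(t-1)B})+\E[\omega_t\osc_\X f],\qquad\omega_t=\frac{\det A}{\det(I+A)} .
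\]
If $\lambda_1,\dots,\lambda_B$ are the eigenvalues of $A$, then
\[
\omega_t=\prod_b\frac{\lambda_b}{1+\lambda_b}\le\frac1B\sum_b\frac{\lambda_b}{1+\lambda_b}\le\frac1B\log\det(I+A).
\]
By \eqref{eq:chain}, $\sum_{t\le T}\omega_t\le2\gamma_{TB}/B$ on every trajectory. Finally, $\E\osc_\X f=2\E\max f\le2\Psi(v_0)$ by Lemma~\ref{lem:ts} at $t=1$.
\end{proof}

To obtain \eqref{eq:rates}, we use the known bounds $\gamma_n(\tau)=O(\log^{d+1}(n/\tau^2))$ for squared exponential kernels and $\gamma_n(\tau)=\tilde O((n/\tau^2)^{d/(2\nu+d)})$ for Mat\'ern kernels \citep[Theorem 7]{iwazaki}. For large $n$, Lemma~\ref{lem:v} applies with $\tau=\max\{\sigma,e^{-cn^{1/(d+1)}}\}$ and $\tau=\max\{\sigma,n^{-\nu/d}\log^Cn\}$ respectively, for small $c$ and large $C$. Substituting into the increasing function $\Psi$ gives \eqref{eq:rates}, after decreasing $c$.

\subsection{The Bound for Finite Domains}\label{app:finite}

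In this subsection constants may depend on $k$, $\sigma$ and $B$. The posterior has a positive density with respect to the prior, so all $p_t$ have the same support $\X_0$. Put $N=|\X_0|$. If $N\le m$ the regret is zero, so assume $N>m$. Let $A_t\subseteq\X_0$ be the set of anchors, or the whole batch for DPP-TS-distinct. In both cases $|A_t|=m$.

We need two properties of the sampler.

\begin{lemma}\label{lem:swap}
Conditionally on $D_{t-1}$, for distinct $x,y\in\X_0$,
\[
p_t(x)\,\Pb(y\in A_t,\,x\notin A_t)\le\kappa\,p_t(y),\qquad p_t(x)\le(1+\kappa)\,\Pb(x\in A_t).
\]
\end{lemma}
\begin{proof}
Anchors are the first $m$ distinct values of an i.i.d.\ sequence from $p_t$. The point $y$ precedes $x$ with probability $p_t(y)/(p_t(x)+p_t(y))$, and the first value has law $p_t$. Both claims follow.

For DPP-TS-distinct, replacing $y$ by $x$ changes the determinant by a factor in $[1/\kappa,\kappa]$, by \eqref{eq:chain}. Hence $p_t(x)\Pb(y\in A_t,x\notin A_t)\le\kappa p_t(y)\Pb(x\in A_t)$, which gives the first claim. Summing over $y$ gives $p_t(x)\Pb(x\notin A_t)\le\kappa\Pb(x\in A_t)$, which gives the second.
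\end{proof}

Next we bound the probability of near-ties. Let $\Gamma$ and $\Gamma^+$ be the minima of $\osc_Uf$ over subsets $U\subseteq\X_0$ of sizes $m$ and $m+1$ respectively.

\begin{lemma}\label{lem:ties}
For all $\epsilon,u>0$, we have $\Pb(\Gamma\le\epsilon)\le C\epsilon^{j-1}$ and $\Pb(\Gamma\le\epsilon,\,\Gamma^+\le u)\le C\epsilon^{j-1}u$.
\end{lemma}
\begin{proof}
We claim that any $j+1$ of the variables $f(x)$, $x\in\X_0$, are affinely independent in $L^2$. This is clear for a nonsingular prior. For $j=2$, no two of them coincide, by the tie-breaking rule. If three were collinear, the middle one would almost surely be smaller than one of the other two. Its point would then not belong to $\X_0$.

Fix sets $V$ and $U$ of sizes $m$ and $m+1$. Choose $j-1$ linearly independent differences $f(x)-f(y)$ within $V$. The differences within $U$ span at least $j$ dimensions, so one of them lies outside the span of those chosen. The first $j-1$ differences, and all $j$ together, have bounded Gaussian densities. A union bound over $V$ and $U$ finishes the proof.
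\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
It suffices to prove the stated bound for $\sum_{T<t\le2T}R_t$ with $T\ge2N$. We can then sum over dyadic blocks and adjust $C$ for small $T$.

\emph{A good event.} Put $\delta=T^{-m-3}$ and $\beta=2\log(1/\delta)$. Call $x$ \emph{plausible} in round $t$ if $p_t(x)>\delta$. Let $G$ be the event that for all $t\le2T$:
\begin{itemize}
\item $|f(x)-\mu_t(x)|\le\sqrt\beta\,\sigma_t(x)$ for all $x\in\X_0$;
\item if $x^\star\notin A_t$, then all points of $A_t\cup\{x^\star\}$ are plausible.
\end{itemize}
In a given round the first condition fails with probability at most $2N\delta$. By Lemma~\ref{lem:swap}, the second fails with probability at most $N\delta+\kappa N^2\delta$. Thus $\Pb(G^c)\le CT\delta$.

If $x$ is plausible, then $\Pb(f(x)\ge f(y)\mid D_{t-1})>\delta$ for every $y$. The Gaussian tail bound forces $\mu_t(y)-\mu_t(x)\le\sqrt\beta(\sigma_t(x)+\sigma_t(y))$. On $G$, every set $U$ of plausible points therefore satisfies
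\begin{equation}\label{eq:osc}
\osc_Uf\le4\sqrt\beta\max_{x\in U}\sigma_t(x).
\end{equation}

\emph{Late mistakes require an earlier tie.} After $i$ evaluations of a point, its variance is at most $\sigma^2/i$. There are at most $T/2$ rounds in which $A_t$ contains a point with fewer than $\lfloor T/(2N)\rfloor$ earlier evaluations. Let $\tau\le T$ be the first round in which it contains no such point, and put $V=A_\tau$. Then $\sigma_\tau^2\le4N\sigma^2/T$ on $V$.

Let $H$ be the event that all points of $V$ are plausible in round $\tau$. Both $V$ and $H$ are determined by $D_T$. By \eqref{eq:osc},
\begin{equation}\label{eq:tie}
G\cap H\subseteq\{\Gamma\le\epsilon\},\qquad\epsilon=8\sigma\sqrt{N\beta/T}.
\end{equation}
On $G\cap H^c$ we have $x^\star\in V$.

Let $t>T$. If $x^\star\in V\setminus A_t$, then $A_t$ contains a point outside $V$, because the two sets have equal size. Lemma~\ref{lem:swap} gives $\Pb(x^\star\in V\setminus A_t\mid D_{t-1})\le m\kappa\,p_t(V^c)$. Therefore
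\[
\Pb(H^c,\,x^\star\notin A_t)\le(1+m\kappa)\,\Pb(H^c,\,x^\star\notin V)\le CT\delta .
\]
The regret of a round vanishes if $x^\star\in A_t$ and never exceeds $\osc_\X f$. By Cauchy--Schwarz, the event $G^c\cup H^c$ contributes at most $CT\sqrt{T\delta}=CT^{-m/2}$ to the block.

\emph{Regret in the presence of a tie.} Let $W_t$ be the set of plausible points $z$ for which at least $m$ other plausible points have variance at most $\sigma_t^2(z)$. Put $h_t=\sigma_t\one_{W_t}$, which is determined by $D_{t-1}$.

On $G$, if $x^\star\notin A_t$, a point of largest variance in $A_t\cup\{x^\star\}$ belongs to $W_t$. By \eqref{eq:osc}, the regret of the round is then at most $4\sqrt\beta\,(h_t(x^\star)+\sum_{z\in A_t}h_t(z))$. We drop the indicator of $G$, condition on $D_{t-1}$, and apply the second part of Lemma~\ref{lem:swap} to obtain
\begin{equation}\label{eq:block}
\sum_{T<t\le2T}R_t\le CT^{-m/2}+C\sqrt\beta\;\E[\one_HS],\qquad S=\sum_{T<t\le2T}\sum_{z\in A_t}h_t(z).
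\end{equation}

Fix $z$, and consider the rounds of the block with $z\in A_t\cap W_t$. In the $(i+1)$st such round, $\sigma_t(z)\le\sigma/\sqrt i$ for $i\ge1$. On $G$, inequality \eqref{eq:osc} also gives $\sigma_t(z)\ge\Gamma^+/(4\sqrt\beta)$. Thus $i\le\min\{T,16\beta\sigma^2/(\Gamma^+)^2\}$. Summing over $i$ and $z$ shows that on $G$,
\[
S\le C\big(1+\min\{\sqrt T,\sqrt\beta/\Gamma^+\}\big).
\]
Always $S\le mT$. By \eqref{eq:tie} and Lemma~\ref{lem:ties},
\[
\E[\one_HS]\le CT^2\delta+C\,\Pb(\Gamma\le\epsilon)+C\int_1^{\sqrt T}\Pb\big(\Gamma\le\epsilon,\,\Gamma^+\le\sqrt\beta/u\big)\,du\le C\epsilon^{j-1}\sqrt\beta\log T .
\]
Substitute into \eqref{eq:block} and use $\beta=O(\log T)$ and $j\le m$.
\end{proof}

\subsection{The Bound for Smooth Priors}\label{app:smooth}

Put $n=TB$. In this subsection constants depend only on $k$, $d$ and $\sigma$, and $a\lesssim b$ means $a\le C\log^C(2n)\,b$. All round indices are at most $T$. By Fernique's theorem, $\|f\|_{C^2}$ has Gaussian tails. In particular $1-k(x,z)\le C\|x-z\|^2$, and each $\sigma_t$ is $C$-Lipschitz. Let $\lambda\ge1$ be a sufficiently large constant multiple of $\sqrt{\log(2n)}$.

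We measure the regret of the anchor by
\[
\Theta_t=\sup_{\epsilon>0}\epsilon^2\,\Pb(r(x_{t,1})>\epsilon)\le\E(\osc_\X f)^2\le C .
\]

\begin{lemma}\label{lem:tail}
We have $\Theta_t\le18\lambda^2\sup_{1/n\le s\le1}s^2\,\Pb(\sigma_t(x^\star)>s)+C\lambda^2n^{-2}$.
\end{lemma}
\begin{proof}
Realize $x'=x_{t,1}$ as the maximizer of an independent posterior sample $f'$. Then $r(x')\le(f-f')(x^\star)-(f-f')(x')$. Given $D_{t-1}$, we have $(f-f')(x)\sim\mathcal N(0,2\sigma_t^2(x))$. Take a union bound over a grid of mesh $1/n$, and bound the Lipschitz constants of $f$ and $f'$, both of which have the prior as their marginal law. Outside an event $E$ of probability at most $n^{-4}$, this gives
\[
r(x')\le\lambda\big(\sigma_t(x^\star)+\sigma_t(x')+1/n\big).
\]
Write $\epsilon=3\lambda s$. If $s<1/n$, then $\epsilon^2\le9\lambda^2n^{-2}$. Otherwise
\[
\epsilon^2\Pb(r(x')>\epsilon)\le18\lambda^2s^2\,\Pb(\sigma_t(x^\star)>s)+\E[(\osc_\X f)^2\one_E].
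\]
The last term is at most $Cn^{-2}$, and the first vanishes for $s>1$.
\end{proof}

An \emph{$h$-cell} is a nonempty intersection of a half-open grid cube of side $h$ with one of the $3^d$ relatively open faces of $[0,1]^d$, the interior included. These cells are convex and partition the domain. The next lemma confines the maximizer to a few of them.

\begin{lemma}\label{lem:cells}
For all $\epsilon,h>0$ there is a family $\mathcal Q$ of $h$-cells, determined by $D_{t-1}$, such that
\[
\E|\mathcal Q|\le C(1+\sqrt\epsilon/h)^d,\qquad\Pb\big(x^\star\notin\textstyle\bigcup\mathcal Q\big)\le2\Theta_t/\epsilon^2 .
\]
\end{lemma}
\begin{proof}
For a cell $Q$, fix $z_Q\in Q$ and let $E_Q$ be the event that $r(y)\le\epsilon$ for some $y\in Q$. On $E_Q$, every maximizer $x$ of $f+k(\cdot,z_Q)$ satisfies
\[
1-k(x,z_Q)\le\epsilon+1-k(y,z_Q)\le\epsilon+Ch^2 .
\]
It therefore lies within $\rho=C(\sqrt\epsilon+h)$ of $z_Q$. By the Cameron--Martin formula, the law of $f+k(\cdot,z_Q)$ has density $e^{f(z_Q)-1/2}$ with respect to the law of $f$. Hence
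\[
\sum_Q\Pb(E_Q)\le\E\Big[e^{\max f}\sum_Q\one\{\|x^\star-z_Q\|\le\rho\}\Big]\le C(1+\sqrt\epsilon/h)^d .
\]
Let $\mathcal Q=\{Q:\Pb(E_Q\mid D_{t-1})\ge1/2\}$. Then $\E|\mathcal Q|\le2\sum_Q\Pb(E_Q)$. If the anchor falls outside $\bigcup\mathcal Q$, its regret exceeds $\epsilon$ with conditional probability at least $1/2$. The anchor and $x^\star$ have the same conditional law, so the second claim follows.
\end{proof}

We use the following counting argument twice. List the $M=JB$ points of rounds $t,\dots,t+J-1$ in order as $z_1,\dots,z_M$. Let $O_1\supseteq\dots\supseteq O_{M+1}$ be sets such that $O_i$ is determined by $D_{t-1}$ and $z_1,\dots,z_{i-1}$. By \eqref{eq:dom}, $\Pb(x^\star\in O_{M+1})\le\Pb(x^\star\in O_i)\le\kappa\Pb(z_i\in O_i)$. Averaging over $i$ gives
\begin{equation}\label{eq:count}
\Pb(x^\star\in O_{M+1})\le\frac\kappa M\,\E\,\#\{i\le M:z_i\in O_i\}.
\end{equation}

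\begin{lemma}\label{lem:theta}
For $1\le t<T$, we have $\Theta_{t+1}\lesssim\gamma_n/(tB)$ and $\Theta_{t+1}\lesssim4^{-t}+1/(tB)$.
\end{lemma}
\begin{proof}
The first bound follows from Lemma~\ref{lem:tail}, Markov's inequality, Proposition~\ref{prop:var} and \eqref{eq:chord}, since $\gamma_n\ge\frac12\log\kappa$. For the second we prove
\begin{equation}\label{eq:contract}
\Theta_{t+J}\le\Theta_t/4+C\log^C(2n)/(JB).
\end{equation}
Fix $s\in[1/n,1]$. Take $\mathcal Q$ from Lemma~\ref{lem:cells} with $\epsilon=12\lambda s$ and $h=c_1\sqrt s$, for a small constant $c_1$. Let $O_i$ consist of the points of $\bigcup\mathcal Q$ whose variance, given evaluations at all locations preceding $z_i$, exceeds $s^2$.

Suppose that one cell contains $q\le n$ points with $z_i\in O_i$, and let $X$ be their tuple. By \eqref{eq:chain} and concavity,
\[
\log\det(I+\sigma^{-2}K_X)\ge q\log(1+\sigma^{-2}s^2)\ge qs^2\log\kappa .
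\]
On the cell, $f$ is its first-order Taylor polynomial plus a remainder of variance at most $Ch^4$. Thus $K_X\preceq P+P'$ with positive semidefinite $P$ and $P'$, where $P$ has rank at most $d+1$ and trace at most $Cq$, and $P'$ has trace at most $Cqh^4$. It follows that
\[
\log\det(I+\sigma^{-2}K_X)\le(d+1)\log(1+Cn)+Cc_1^4qs^2 .
\]
For small $c_1$, the two bounds give $q\le Cs^{-2}\log(2n)$. By \eqref{eq:count} and $\E|\mathcal Q|\lesssim1$,
\[
\Pb(\sigma_{t+J}(x^\star)>s)\le\frac{2\Theta_t}{(12\lambda s)^2}+\frac{C\log^C(2n)}{s^2JB}.
\]
Lemma~\ref{lem:tail} now gives \eqref{eq:contract}. Split the first $t$ rounds into $\min\{t,\lceil\log_4n\rceil\}$ blocks of nearly equal length and iterate \eqref{eq:contract} to conclude.
\end{proof}

The last lemma extracts the gain from the minimum.

\begin{lemma}\label{lem:best}
Let $Y$ be the least regret among the $M=JB$ points of rounds $t,\dots,t+J-1$. Then $\E Y\lesssim M^{-\theta}\sqrt{\Theta_t}+n^{-2}$.
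\end{lemma}
\begin{proof}
Put $\rho=\sqrt{\Theta_t}$; if $\rho=0$ then $Y=0$ almost surely. Let $G$ be the event that the Hessian of $f$ has operator norm at most $2\lambda/d$ everywhere. Then $\Pb(G^c)\le n^{-4}$, so $\E[Y\one_{G^c}]\le Cn^{-2}$. The gradient at $x^\star$ vanishes along the relatively open face containing it. On $G$, every point in the $h$-cell of $x^\star$ therefore has regret at most $\lambda h^2$.

Take $\mathcal Q$ from Lemma~\ref{lem:cells}, and let $O_i$ be the union of its cells that contain none of $z_1,\dots,z_{i-1}$. The count in \eqref{eq:count} is at most $|\mathcal Q|$, so
\[
\Pb(G,\,Y>\lambda h^2)\le\frac{2\rho^2}{\epsilon^2}+\frac CM(1+\sqrt\epsilon/h)^d .
\]
For $0<y\le\sqrt M$, put $u=(M^2y^d)^{1/(d+4)}$. Then $u\ge y$ and $(u/y)^{d/2}/M=u^{-2}$. Choosing $h^2=\rho y$ and $\epsilon=\rho u$ gives $\Pb(G,\,Y>\lambda\rho y)\le Cu^{-2}$.

The function $yu^{-2}$ is monotone in $y$. It equals $M^{-2/d}$ at $y=M^{-2/d}$ and $M^{-1/2}$ at $y=\sqrt M$, so it is at most $M^{-\theta}$ in between. For $y>\sqrt M$ we use $Y\le r(x_{t,1})$, which gives $\Pb(Y>\lambda\rho y)\le y^{-2}$. Integrating,
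\[
\frac{\E[Y\one_G]}{\lambda\rho}\le M^{-2/d}+CM^{-\theta}\int_{M^{-2/d}}^{\sqrt M}\frac{dy}y+M^{-1/2}\lesssim M^{-\theta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Lemma~\ref{lem:best} with $J=1$ and Lemma~\ref{lem:theta} give $R_1\lesssim B^{-\theta}$ and
\[
R_{t+1}\lesssim B^{-\theta}\big(2^{-t}+(tB)^{-1/2}\big)+n^{-2}.
\]
Summing proves the BBCR bound. For simple regret, apply Lemma~\ref{lem:best} to the last $\lceil T/2\rceil$ rounds, so that $M\ge n/2$. At $t=\lfloor T/2\rfloor+1$, Lemma~\ref{lem:theta} gives $\Theta_t\lesssim\min\{\gamma_n/n,\;2^{-T}+1/n\}$. Both claims follow.
\end{proof}

\section{LOWER BOUND PROOFS}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
By \eqref{eq:chain}, distinct points maximize the information gain. Hence $\gamma_n=\frac n2\log(1+s^2/\sigma^2)$ and $v_n=s^2$. For any algorithm, the values of $f$ at newly selected points, in order of selection, form the start of an i.i.d.\ $\mathcal N(0,s^2)$ sequence. The best evaluated value thus has expectation at most $s\sqrt{2\log(TB)}$. On the other hand, $\E\max f=(1-o(1))s\sqrt{2\log N}$.
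\end{proof}

The next construction hides an unlikely maximizer that TS never tries. A related failure appears in \citet{ti26a}.

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
Put $L=\log(2n)$, $H=\lceil\pi L(L+1)\rceil$ and $s^2=L/(H/\pi-L)\le1/L$. Let $\X=\{\pm H^{-1/2}\}^H\cup\{o\}$. Set $f(x)=s\langle\xi,x\rangle$ on the cube and $f(o)=\zeta$, where $(\xi,\zeta)\sim\mathcal N(0,I_{H+1})$.

The maximum over the cube is $W=s\|\xi\|_1/\sqrt H$. It is $s$-Lipschitz in $\xi$, and its mean $w$ satisfies $w^2=2s^2H/\pi=2(1+s^2)L$. Gaussian concentration for $\zeta-W$ gives $\Pb(x^\star=o)\le e^{-L}=1/(2n)$. Every Thompson sample has the marginal law of $x^\star$. The event $E$ that $o$ is never evaluated therefore has probability at least $1/2$.

Let $u=w+2s$, so that $u^2\le2L+14$. Chebyshev's inequality gives $\Pb(W>u)\le1/4$. The event $E\cap\{W\le u\}$ has probability at least $1/4$. It is independent of $\zeta$, since no observation depends on $\zeta$ until $o$ is selected. Hence
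\[
\BSR_{T,B}\ge\tfrac14\E(\zeta-u)_+\ge\frac{c'e^{-u^2/2}}{1+u^2}\ge\frac c{n\log n}.
\]

The kernel has rank at most $H+1$, and $\log|\X|=O(\log^2n)$. For $\sigma=n^{-\alpha}$ this gives $2\gamma_n\le(H+1)\log(1+n/\sigma^2)=O(\log^3n)$. Since $(T-1)(B-1)\ge n/4$, Theorem~\ref{thm:general} and Lemma~\ref{lem:v} bound the simple regret of DPP-TS$(1)$ by $\tilde O(\sigma/\sqrt n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Write $\X=\{1,\dots,N\}$, with prior covariance $K$, and fix $1\le q<N$. We show that any set $Y$ of at most $q$ points chosen from $D_{t-1}$ and independent randomness satisfies
\begin{equation}\label{eq:list}
\E\min_{x\in Y}r(x)\ge ct^{-(q+1)/2}.
\end{equation}
Reveal $n=tB$ evaluations of every point in advance, which is enough to simulate the algorithm. Then $f=\mu+g$, where the posterior mean is $\mu\sim\mathcal N(0,K-\Sigma)$, the error $g\sim\mathcal N(0,\Sigma)$ is independent of the data, and $\Sigma=(K^{-1}+n\sigma^{-2}I)^{-1}$. The eigenvalues of $K-\Sigma$ and $n\Sigma$ are bounded away from zero and infinity, uniformly in $n\ge1$.

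With probability at least $cn^{-q/2}$, we have $\mu(1)\in[0,1]$, $\mu(i)\in[\mu(1)-n^{-1/2},\mu(1)]$ for $2\le i\le q+1$, and $\mu(i)\in[-1,0]$ for $i>q+1$. Some $x\le q+1$ is missing from $Y$. With conditional probability at least $c$, we have $g(x)\ge2n^{-1/2}$ and $g(y)\le0$ for all $y\ne x$. All points of $Y$ then have regret at least $n^{-1/2}$. This proves \eqref{eq:list}, and $q=B$ gives the first claim.

For the second, let $y$ be a mode of $p_t$. By \eqref{eq:dom}, which also holds for independent TS, the batch equals $(y,\dots,y)$ with conditional probability at least $(\kappa N)^{-B}$. Given $D_{t-1}$, this event is independent of $f$. Thus $R_t\ge(\kappa N)^{-B}\E r(y)$, and \eqref{eq:list} with $q=1$ applies.
\end{proof}

\section{DISCUSSION OF NAVA ET AL.'S BOUND}\label{app:old}

The analysis in Appendix C.1 of \citet{nava} compares the first point of round $t+1$ with the points of round $t$. Summing over $t$ leaves a boundary term of up to $(1-1/B)\,\E\sigma_1(x_{1,1})$, which is missing from \eqref{eq:old}. Adding the regret of the first round repairs this step.

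Some such term is necessary. Take $\X=\{\pm H^{-1/2}\}^H$, $f(x)=\langle\xi,x\rangle$ with $\xi\sim\mathcal N(0,I_H)$, $\sigma=1$, $T=1$ and $B=H^3$. The first batch is independent of $f$, so every algorithm has
\[
\BBCR_{1,B}\ge\sqrt{2H/\pi}-\sqrt{2\log B}\longrightarrow\infty\qquad\text{as }H\to\infty .
\]
However, $\beta_1=O(H)$ and $\gamma_B=O(H\log H)$, so the positive terms of \eqref{eq:old} tend to zero. Our comparisons with \eqref{eq:old} refer to its corrected form.

\end{document}
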